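# A Fast Algorithm for Agnostic Multiclass Linear Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian inputs, a halfspace in $\mathbb R^d$ can be learned agnostically to error $\mathrm{opt}+\varepsilon$ in time $d^{O(1/\varepsilon^2)}$, and statistical query algorithms cannot improve this exponent. For linear classifiers with $K$ classes, polynomial regression takes time $d^{\tilde O(K^2/\varepsilon^2)}$. Earlier work leaves open whether $K$ belongs in the exponent. We prove that it does not, by reaching error $\mathrm{opt}+\varepsilon$ in time $d^{\tilde O(1/\varepsilon^2)}K^{\mathrm{poly}(1/\varepsilon)}$. First, this is polynomial in both $d$ and $K$ for every fixed $\varepsilon$. Second, the exponent of $d$ matches the two-class lower bound up to a factor $\log^3(1/\varepsilon)$.

## 1 Introduction

Linear classifiers are the basic model of multiclass prediction. With $K$ classes, they have the form
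$$f(x)=\operatorname*{argmax}_{y\in[K]}\;(w_y\cdot x+b_y),\qquad x\in\mathbb R^d. \tag{1}$$
In agnostic learning the labels are arbitrary, and the learner must come within $\varepsilon$ of the smallest error, $\mathrm{opt}$, of any such classifier. The standard setting for the computational question is a Gaussian input $x$.

For $K=2$ the answer is known. Polynomial regression takes time $d^{O(1/\varepsilon^2)}$ [17, 6], which is optimal for statistical query (SQ) algorithms [8]. With more classes, however, the degree needed by polynomial regression grows with $K$. Recent algorithms are faster, but they guarantee an error such as $O(\mathrm{opt})+\varepsilon$ [10, 11]. This leaves open whether error $\mathrm{opt}+0.01$ can be reached in time polynomial in $d$ and $K$.

We answer this question positively (Theorem 3.2). The main observation is that a class need not be compared with all the others. Suppose we hold a model $q(x)$ of the label probabilities, and we draw $m$ *rivals* from it. No rival scores higher than $f(x)$. In contrast, a label that is itself drawn from $q(x)$ is unbeaten with probability at most
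$$\max_y q_y(x)+\frac1{m+1}. \tag{2}$$
For a fixed label and fixed rivals, being unbeaten is an intersection of $m$ halfspaces. It therefore suffices to make the model accurate on such intersections for $m\approx1/\varepsilon$. Most of the work lies in doing so on the small, irregular part of the space where a given set of rivals is likely.

**Our contributions.**

*Learning.* We give an agnostic learner for (1) with running time $d^{O(\varepsilon^{-2}\log^3(1/\varepsilon))}K^{\mathrm{poly}(1/\varepsilon)}$ (Theorem 3.2). It needs no assumption on the labels, the class sizes or the geometry of the weights.

*Approximation.* We bound an intersection of $m$ halfspaces from above by a polynomial whose degree is polylogarithmic in $m$ (Theorem 3.5). We then obtain a similar guarantee for any bounded reweighting of the Gaussian that can be evaluated, at a cost polynomial in the inverse of its mass (Theorem 4.1).

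## 2 Related work

**Previous work on agnostic learning under the Gaussian.** The $L_1$ polynomial regression algorithm is due to Kalai et al. [17]. Klivans, O'Donnell and Servedio [18] bounded its degree by Gaussian surface area. Pesenti, Slot and Wiedmer [21] improved the bound to $\tilde O(\Gamma^2/\varepsilon^2)$ for surface area $\Gamma$. For binary labels, polynomial regression is essentially optimal among SQ algorithms [8].

For the class (1), Diakonikolas et al. [10] reach error $O(\mathrm{opt})+\varepsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\varepsilon)}$. Diakonikolas, Iakovidis and Ma [11] reach $\tilde O(K^{3/2}\sqrt{\mathrm{opt}})+\varepsilon$ in fully polynomial time by learning pairwise comparisons. Closest in technique is [12], which combines partitions of Gaussian space with sandwiching polynomials to reach $(1+c)\,\mathrm{opt}+\varepsilon$ for multi-index models. We know of no earlier $\mathrm{opt}+\varepsilon$ guarantee that is polynomial in both $d$ and $K$.

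**Learning by passing tests.** Our outer loop corrects a model until no test in a given family refutes it. This is the boosting argument of [23, 16], which [14] applies to loss minimization. Comparing a true label with sampled rivals is familiar from contrastive estimation [15].

**Analytic tools.** Sandwiching polynomials of degree $\mathrm{poly}(m/\varepsilon)$ for $m$ halfspaces follow from [13, 6]. Our construction converts an $L_2$ approximation into a one-sided one, in the spirit of Braverman [2]. Localization was developed for robust learning in [1], and its version with Gaussian weights appears in [7]. Gradient matrices are used to find relevant directions in [9, 24].

## 3 A fast algorithm for multiclass linear classifiers

This section states the main result and the structural facts behind it. The algorithm itself is in Section 4.

We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. Expectations of functions of $x$, and the norms $\|\cdot\|_a$, refer to $\gamma$. A *density* is a function $\varphi\ge0$ with $\mathbb E\varphi=1$. An *$m$-polyhedron* is an intersection of at most $m$ closed halfspaces, where $\emptyset$ and $\mathbb R^d$ are allowed. Running times count operations on real numbers.

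**Definition 3.1.** Let $(X,Y)$ take values in $\mathbb R^d\times[K]$, with $X\sim\gamma$. Put $p_y(x)=\Pr[Y=y\mid X=x]$ and $\mathrm{err}(h)=\Pr[h(X)\ne Y]$. Let $\mathrm{opt}$ be the infimum of $\mathrm{err}(f)$ over the classifiers (1), with ties resolved toward the smaller index.

**Theorem 3.2.** *Let $d,K\ge2$ and $\varepsilon\in(0,1/2)$. There is an algorithm that, given independent samples of $(X,Y)$, returns with probability at least $9/10$ a classifier $h$ with $\mathrm{err}(h)\le\mathrm{opt}+\varepsilon$. Its sample size, its running time and the time to evaluate $h$ are at most*
$$d^{\,O(\varepsilon^{-2}\log^3(1/\varepsilon))}\,K^{\mathrm{poly}(1/\varepsilon)}.$$

*Proof:* Appendix B.4.

The exponent of $d$ is nearly the best possible for SQ algorithms. A $K$-class learner can be run on binary labels, and then it learns halfspaces. For large $d$, any SQ algorithm for that task needs either tolerance $d^{-\Omega(1/\varepsilon^2)}$ or $2^{d^{\Omega(1)}}$ queries [8].

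**Remark 3.3 (Polynomial regression).** The direct method approximates each of the $K$ class indicators to $L_1$ error $\varepsilon/K$. Each class has surface area $O(\sqrt{\log K})$ [18], so [21] gives degree $\tilde O(K^2/\varepsilon^2)$.

The degree of such approximations must grow with $K$. Let the classes be $K$ parallel slabs of equal mass. A polynomial $F$ within $L_1$ distance $1/(4K)$ of one indicator has $\|F\|_1\le5/(4K)$ and $\|F\|_2\ge3/(4\sqrt K)$. Its degree is then $\Omega(\log K)$, by (F1) in Appendix A.1.

The theory has three ingredients: a reduction to $m$-polyhedra, a one-sided approximation of polyhedra, and a bound on the number of directions in which a density can differ from the Gaussian.

### 3.1 A few rivals are enough

Fix a classifier (1). Say that $j$ *beats* $y$ at $x$ if $j$ has the higher score, or the same score and $j<y$. For a tuple $\mathbf j=(j_1,\dots,j_m)\in[K]^m$, let
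$$C_{y,\mathbf j}=\{x:\text{no }j_i\text{ beats }y\text{ at }x\}.$$
Up to a null set, this is an $m$-polyhedron. For a map $q$ from $\mathbb R^d$ to the probability simplex $\Delta_K$, put $q_{\mathbf j}=\prod_i q_{j_i}$.

**Proposition 3.4 (Rival inequalities).** *For every $q$,*
$$1-\mathrm{err}(f)\le\sum_{y,\mathbf j}\mathbb E\big[p_yq_{\mathbf j}\mathbf 1_{C_{y,\mathbf j}}\big],\qquad \sum_{y,\mathbf j}\mathbb E\big[q_yq_{\mathbf j}\mathbf 1_{C_{y,\mathbf j}}\big]\le\mathbb E\max_yq_y+\frac1{m+1}.$$

*Proof:* Appendix A.2. *Idea:* list the labels by score. The probability in (2) is then a Riemann sum for $\int_0^1(1-u)^m\,du$ with mesh $\max_yq_y$.

### 3.2 One-sided approximation of polyhedra

**Theorem 3.5.** *Let $C$ be an $m$-polyhedron and $\varepsilon\in(0,1/2)$. There is a polynomial $F$ of degree at most $D=O(\varepsilon^{-2}\log^3(m/\varepsilon))$ such that $F\ge\mathbf 1_C$ everywhere and $\mathbb EF\le\gamma(C)+\varepsilon$. It depends only on the projection of $x$ onto the span of the normals of $C$.*

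*Proof:* Appendix A.3. *Idea:* write the constant $1$ as a sum of $m+1$ polynomials. One has squared norm at most about $\gamma(C)$. Each of the others is small in $L_2$ on one of the halfspaces, which a univariate polynomial can certify.

### 3.3 A bounded density has few relevant directions

Let $T_\rho\varphi(x)=\mathbb E_{Z\sim\gamma}\,\varphi(\rho x+\sigma Z)$, where $\rho=\sqrt{1-\sigma^2}$ and $0<\sigma\le1/2$. For a density $\varphi\le e^L$, define
$$g=T_\rho\varphi,\qquad J=\mathbb E\left[\frac{\nabla g\,\nabla g^{\top}}{1+g}\right].$$
A *$\lambda$-core* of $\varphi$ is a subspace $V$ such that $\dim V\le8L/(\sigma^2\lambda)$ and $v^\top Jv\le\lambda$ for every unit vector $v\perp V$.

**Proposition 3.6.** *We have $\operatorname{tr}J\le2L/\sigma^2$. For $\lambda\in(0,1]$, a $\lambda$-core can be computed with high probability from evaluations of $\varphi$, in time $\mathrm{poly}(d,e^L,1/\sigma,1/\lambda)$.*

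*Proof:* Appendix A.4. The dimension of a core is only logarithmic in the bound $e^L$. This is what will make an exhaustive search in it polynomial in $K$.

## 4 Efficient implementation of the reduction

By Proposition 3.4, we must compare the unknown function $\psi=p_yq_{\mathbf j}$ with the known function $\varphi=q_yq_{\mathbf j}$ on all $m$-polyhedra. Section 4.1 reduces this to a short list of tests. Section 4.2 fits $q$ to those tests. From now on,
$$m=\lceil1/\varepsilon\rceil,\quad\alpha=\varepsilon/m,\quad s=\alpha^3/2000,\quad r=s/8,\quad\sigma=r\alpha,\quad L=\ln(1/\beta), \tag{3}$$
where $\beta\in(0,e^{-2}]$ is a parameter. We let $D$ be the degree in Theorem 3.5.

### 4.1 For one weight function: building the tests

Call a density $\varphi$ *spread* if
$$\mathbb E\big[\varphi\,\mathbf 1\{|v\cdot x-b|\le s\}\big]\le\alpha\qquad\text{for all unit }v\text{ and all }b.$$
When a density is not spread, we zoom in on a heavy slab by multiplying with a *bump*
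$$\chi_{u,b}(x)=\exp\!\big(-800\,(u\cdot x-b)^2/\alpha^2\big),\qquad \tfrac12\le|u|\le2.$$
A Gaussian measure times a bump is again a multiple of a nondegenerate Gaussian measure. Appendix B.1 specifies a finite grid of *candidate* bumps, with $u$ in a $1$-core.

For a subspace $V$, choose an orthonormal basis adapted to $V\oplus V^\perp$. Let $\mathcal H(V)$ be the set of orthonormal Hermite products of degree at most $k$ in the coordinates of $V$ and at most $D$ in those of $V^\perp$. The numbers $k$ and $\lambda$ are fixed in Appendix B.2.

> **Algorithm 1:** $\mathrm{Tests}(\varphi)$, for an evaluable $\varphi:\mathbb R^d\to[0,1]$
>
> 1. Set $\omega\leftarrow1$ and $\mathcal T\leftarrow\emptyset$.
> 2. Estimate $\mathbb E[\varphi\omega]$ within $\beta$. If the estimate is below $2\beta$, return $\mathcal T\cup\{\omega\}$. Otherwise set $\chi\leftarrow1$.
> 3. Let $A$ be an invertible affine map that carries $\gamma$ to $\chi\gamma/\mathbb E\chi$. Let $\tilde\varphi$ be $(\varphi\omega)\circ A$, normalized to a density.
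> 4. Compute a $1$-core of $\tilde\varphi$. Estimate $\mathbb E[\tilde\varphi\chi']$ within $\alpha/10$ for every candidate bump $\chi'$. If some estimate is at least $\alpha/5$, set $\chi\leftarrow\chi\cdot(\chi'\circ A^{-1})$ for that bump and go to step 3.
> 5. Compute a $\lambda$-core $V$ of $\tilde\varphi$. Add $\omega\chi\cdot(H\circ A^{-1})$ to $\mathcal T$ for each $H\in\mathcal H(V)$.
> 6. Set $\omega\leftarrow\omega(1-\chi)$ and go to step 2.

**Theorem 4.1.** *There is an explicit $N=d^{O(D)}\beta^{-\mathrm{poly}(1/\varepsilon)}$ for which the following holds with high probability. Algorithm 1 uses at most $N$ operations and evaluations of $\varphi$. Each $t\in\mathcal T$ has $\|t\|_2\le1$ and can be evaluated in time $N$ without calling $\varphi$. Moreover, if $\psi:\mathbb R^d\to[0,1]$ satisfies $|\mathbb E[(\psi-\varphi)t]|\le1/N$ for all $t\in\mathcal T$, then every $m$-polyhedron $C$ satisfies*
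$$\mathbb E[\psi\mathbf 1_C]\le\mathbb E[\varphi\mathbf 1_C]+15\varepsilon\,\mathbb E\varphi+4\beta.$$

*Proof:* Appendix B.3. *Idea:* each accepted bump at least doubles the average of $\varphi\omega$ under the current Gaussian. This average lies in $[\beta,1]$, so the zooming soon stops at a spread density. Outside its core, that density behaves like a Gaussian, and Theorem 3.5 applies.

### 4.2 For $K$ classes: fitting the model

Set $\beta=\varepsilon/K^{m+1}$, and take $N\ge1/\varepsilon$ as in Theorem 4.1. Let $e_y$ be the $y$-th basis vector of $\mathbb R^K$. Let $\Pi$ be the Euclidean projection onto $\Delta_K$.

> **Algorithm 2:** the learner
>
> 1. Set $q\leftarrow(1/K,\dots,1/K)$.
> 2. Let $h(x)=\operatorname{argmax}_yq_y(x)$. Form the vector-valued tests $\mathbf t(x)=e_{h(x)}$ and $\mathbf t(x)=q_{\mathbf j}(x)\,t(x)\,e_y$, for all $y\in[K]$, $\mathbf j\in[K]^m$ and $t\in\mathrm{Tests}(q_yq_{\mathbf j})$.
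> 3. For each test, estimate $\mathbb E\langle e_Y-q(X),\mathbf t(X)\rangle$ within $1/(4N)$ from fresh samples.
> 4. If every estimate has absolute value at most $3/(4N)$, return $h$.
> 5. Otherwise take a violating test, with its sign chosen to make the estimate positive. Set $q\leftarrow\Pi\big(q+\mathbf t/(2N)\big)$ and go to step 2.

**Why it is fast.** *(i) Only $m$ halfspaces matter at a time*, so $D$ does not depend on $K$. *(ii) Heavy slabs are sought in the model.* We can evaluate the model at any point, so its cores are cheap to compute. *(iii) Degrees above $D$ occur only inside a core*, whose dimension is polylogarithmic in $K$ for fixed $\varepsilon$.

## 5 Discussion

For binary labels, the $L_1$ approximation degree essentially determines the SQ complexity of agnostic learning under the Gaussian [8]. Theorem 3.2 and Remark 3.3 show that the class indicators do not play this role in the multiclass case. Their degree grows with $K$, while the exponent of $d$ stays bounded.

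Three questions remain. Our classifier is improper, and we do not know whether a linear one can be found in the same time. The exponent of $K$ is a large polynomial in $1/\varepsilon$ that we have not optimized, so the algorithm is not practical as stated. Finally, a factor $\log^3(1/\varepsilon)$ separates the exponent of $d$ from the lower bound.

---

# Supplementary Materials

## A Proofs of the results in Section 3

### A.1 Standard facts

**(F1) Hermite expansions [20].** The operator $T_\rho$ is self-adjoint on $L_2(\gamma)$ and multiplies Hermite polynomials of degree $\ell$ by $\rho^\ell$. A polynomial $F$ of degree $\ell$ satisfies $\|F\|_a\le(a-1)^{\ell/2}\|F\|_2$ for $a\ge2$. By interpolation, $\|F\|_2\le3^\ell\|F\|_1$.

**(F2) Nazarov's inequality [19, 4].** For unit vectors $v_1,\dots,v_m$ and $r>0$,
$$\gamma\{v_j\cdot x\le b_j+r\ \forall j\}\le\gamma\{v_j\cdot x\le b_j\ \forall j\}+r\big(2+\sqrt{2\ln m}\big).$$

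**(F3) The $L_1$ Poincaré inequality [22].** A Lipschitz function $F$ satisfies $\mathbb E|F-\mathbb EF|\le\sqrt{\pi/2}\;\mathbb E|\nabla F|$.

**(F4) Step polynomials.** Let $R\ge1$, $r,\eta\in(0,1/2]$ and $c\in\mathbb R$. There is a polynomial $S_c$ of degree $O((R/r)\log(1/\eta))$ such that, on $[-R,R]$,
$$0\le S_c\le1,\qquad S_c(\tau)\le\eta\ \text{ for }\tau\le c-r,\qquad S_c(\tau)\ge1-\eta\ \text{ for }\tau\ge c.$$
This is Jackson's theorem for a ramp, followed by an amplifying polynomial, as in [5].

**(F5) Growth and tails.** By the extremal property of Chebyshev polynomials, a polynomial of degree $\ell$ that is bounded by $1$ on $[-R,R]$ is bounded by $(2|\tau|/R)^\ell$ for $|\tau|\ge R$. If $Z$ is a centered Gaussian of variance at most $1$ and $0\le\ell\le R^2/8$, then
$$\mathbb E\big[(2|Z|/R)^\ell\,\mathbf 1\{|Z|>R\}\big]\le2e^{-R^2/8}.$$
Indeed, $\ln(2y)\le y^2$ for $y\ge1$, so the integrand is at most $e^{Z^2/8}e^{(Z^2-R^2)/8}$. Also $\mathbb Ee^{Z^2/4}\le\sqrt2$.

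### A.2 Proof of Proposition 3.4

Fix $x$ and put
$$a_y=\sum_{\mathbf j}q_{\mathbf j}\mathbf 1_{C_{y,\mathbf j}}(x)=\Big(1-\sum_{j\text{ beats }y}q_j\Big)^m.$$
Since $a_{f(x)}=1$, we have $\sum_yp_ya_y\ge p_{f(x)}$. Taking expectations gives the first inequality.

For the second, renumber the labels so that each one beats all later ones. Let $u_y=q_1+\dots+q_y$ and $u_0=0$. Then
$$\sum_yq_ya_y=\sum_yq_y(1-u_y)^m+\sum_yq_y\big[(1-u_{y-1})^m-(1-u_y)^m\big].$$
The first sum is at most $\int_0^1(1-u)^m\,du=1/(m+1)$. The brackets in the second are nonnegative and add up to $1$, so that sum is at most $\max_yq_y$. ∎

### A.3 Proof of Theorem 3.5

The parameters in this proof are local to it. The cases $C=\emptyset$ and $C=\mathbb R^d$ are trivial. Otherwise write $C=\{v_j\cdot x\le b_j\ \forall j\in[m]\}$ with unit vectors $v_j$. Set
$$r=\frac{\varepsilon}{2+\sqrt{2\ln m}},\quad\eta=\frac{\varepsilon^2}{m^2},\quad1-\rho=\frac{r^2}{16\ln(1/\eta)},\quad k=\Big\lceil\frac{\ln(1/\eta)}{1-\rho}\Big\rceil,\quad R=c_0\sqrt k,$$
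where $c_0$ is a large absolute constant. Then $4^{-k}\le\rho^k\le\eta\le1/4$.

*A decomposition of $1$.* Let $E_0=\{v_j\cdot x\le b_j+r\ \forall j\}$. Partition its complement into $E_1,\dots,E_m$ according to the first violated constraint. Let $G_j$ be the part of $T_\rho\mathbf 1_{E_j}$ of degree at most $k$. Then
$$\sum_{j=0}^mG_j=1,\qquad\|G_j\|_2^2\le\gamma(E_j),\qquad\|G_j-T_\rho\mathbf 1_{E_j}\|_2\le\eta.$$

For $j\ge1$, let $B_j=\{v_j\cdot x\le b_j+r/2\}$. Let $(x,x')$ be a $\rho$-correlated Gaussian pair. Since $0\le T_\rho\mathbf 1_{E_j}\le1$,
$$\|\mathbf 1_{B_j}T_\rho\mathbf 1_{E_j}\|_2^2\le\Pr[x\in B_j,\ x'\in E_j]\le\Pr[v_j\cdot(x'-x)\ge r/2]\le\eta.$$
The last step uses that $v_j\cdot(x'-x)$ has variance $2(1-\rho)$. Hence $\|\mathbf 1_{B_j}G_j\|_2^2\le4\eta$.

*The polynomial.* Take $S$ from (F4) on $[-2R,2R]$, with threshold $b_j+r/2$, width $r/2$ and error $\eta$. Its degree is $O(R\sqrt k)=O(c_0k)$. Define
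$$\Psi_j(\tau)=4(1-S(\tau))^2+\big(\tau/(2R)\big)^{2k}.$$
Then $\Psi_j\ge0$ everywhere and $\Psi_j\ge1$ on $(-\infty,b_j]$. On $[-R,R]$ we have $\Psi_j\le5$, and $\Psi_j\le2\eta$ if in addition $\tau\ge b_j+r/2$. Put
$$F=(1+\varepsilon)G_0^2+\frac{2m}{\varepsilon}\sum_{j=1}^mG_j^2\,\Psi_j(v_j\cdot x).$$
This polynomial is nonnegative, and on $C$ it satisfies
$$F\ge(1+\varepsilon)G_0^2+\Big(1+\frac1\varepsilon\Big)\Big(\sum_{j\ge1}G_j\Big)^2\ge\Big(\sum_{j\ge0}G_j\Big)^2=1.$$

*Its mean.* Split $\mathbb E[G_j^2\Psi_j]$ according to $\tau=v_j\cdot x$.

- The part with $|\tau|\le R$ and $x\in B_j$ is at most $20\eta$.
- The part with $|\tau|\le R$ and $x\notin B_j$ is at most $2\eta$.
- For large $c_0$ we have $2\deg\Psi_j\le R^2/8$. By Cauchy–Schwarz, (F1) and (F5), the part with $|\tau|>R$ is at most $3^k\cdot5\,(2e^{-R^2/8})^{1/2}\le\eta$.

By (F2), $\gamma(E_0)\le\gamma(C)+\varepsilon$. Therefore
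$$\mathbb EF\le\gamma(C)+2\varepsilon+\frac{2m^2}{\varepsilon}\cdot23\eta=\gamma(C)+48\varepsilon.$$
The degree of $F$ is $O(k)=O(\varepsilon^{-2}\log^3(m/\varepsilon))$. Every function used depends only on the projection of $x$ onto the span of the $v_j$. Replacing $\varepsilon$ by $\varepsilon/48$ completes the proof. ∎

### A.4 Proof of Proposition 3.6

The trace bound is a form of the reverse logarithmic Sobolev inequality [3]. We include the short argument.

Fix $x$, and let $\mu$ be the mean of $Z$ under the density $\varphi(\rho x+\sigma Z)/g(x)$. Gaussian integration by parts gives $\nabla g(x)=(\rho/\sigma)\,g(x)\,\mu$. This density is at most $e^L/g(x)$. Jensen's inequality for $e^{\mu\cdot Z}$ therefore gives
$$e^{|\mu|^2}\le\frac{e^L}{g(x)}\,e^{|\mu|^2/2}.$$
It follows that $|\nabla g|^2/g\le(2/\sigma^2)\,g\,(L-\ln g)$. Since $\mathbb Eg=1$ and $\mathbb E[g\ln g]\ge0$, we get $\operatorname{tr}J\le2L/\sigma^2$.

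Both $g(x)$ and $\nabla g(x)$ are averages over $Z$, so they can be estimated by sampling. They are bounded by $e^L/\sigma$. On that range, the integrand of $J$ is a $\mathrm{poly}(e^L/\sigma)$-Lipschitz function of them. Sampling $x$ as well gives, in the stated time, a symmetric matrix $\hat J$ with $\|\hat J-J\|_{\mathrm{op}}\le\lambda/4$.

Let $V$ be spanned by the eigenvectors of $\hat J$ with eigenvalue above $\lambda/2$. Unit vectors in $V^\perp$ have $v^\top Jv\le\lambda$. Unit vectors in $V$ have $v^\top Jv\ge\lambda/4$, so $\dim V\le4\operatorname{tr}J/\lambda$. ∎

The same computation works if we can only evaluate $z\varphi$ for an unknown $z\in[e^{-L},1]$. We first estimate $z=\mathbb E[z\varphi]$ by sampling.

## B Proofs for the two algorithms

Throughout, the parameters are those in (3), and $\rho=\sqrt{1-\sigma^2}$. If $X$ has density $\varphi$ and $Z\sim\gamma$ is independent of it, then $\rho X+\sigma Z$ has density $g=T_\rho\varphi$. We write $x_V$ for the projection of $x$ onto a subspace $V$.

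### B.1 Finding a bump

Let $\varphi\le e^L$ be a density, and let $U$ be a $1$-core of dimension $n$. Fix an orthonormal basis of $U$ and put $\delta=s/(2\sqrt{L+n})$. The *candidates* are the bumps $\chi_{u,b}$ with
$$u\in\delta\mathbb Z^n\subset U,\qquad \tfrac12\le|u|\le2,\qquad b\in s\mathbb Z,\qquad|b|\le2+\sqrt{2L+2\ln(1/\alpha)}.$$

**Lemma B.1.** *There are at most $e^{L\cdot\mathrm{poly}(1/\varepsilon)}$ candidates, and each has $\mathbb E\chi\le\alpha/20$. If $\varphi$ is not spread, then some candidate has $\mathbb E[\varphi\chi]\ge0.3\alpha$.*

*Proof.* The number of integer vectors in $\mathbb Z^n$ of squared length at most $4/\delta^2$ is at most
$$e^{4/\delta^2}\Big(\sum_{i\in\mathbb Z}e^{-i^2}\Big)^n\le e^{4/\delta^2}2^n.$$
Since $n\le8L/\sigma^2$, the count follows. The Lebesgue density of $u\cdot x$ is at most $1/(\sqrt{2\pi}\,|u|)$, so $\mathbb E\chi\le\alpha/(40|u|)\le\alpha/20$.

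Now let $Q=\varphi\gamma$, and suppose that $Q(|v\cdot x-b|\le s)>\alpha$ for a unit vector $v$. The Gaussian tail bound gives $|b|\le s+\sqrt{2L+2\ln(1/\alpha)}$. Write $v=u_0+\theta v'$, where $u_0\in U$, $\theta\ge0$, and $v'$ is a unit vector orthogonal to $U$. If $\theta=0$, the next step can be skipped.

*The vector $v$ is close to $U$.* For a Lipschitz function $t$, integration by parts and Cauchy–Schwarz give
$$\Big|\mathbb E\big[g\,\big((v'\cdot x)\,t-\partial_{v'}t\big)\big]\Big|=\big|\mathbb E[t\,\partial_{v'}g]\big|\le\sqrt{\mathbb E[(1+g)t^2]}. \tag{4}$$
Take $t=v'\cdot x$, and let $M=\mathbb E[g\,(v'\cdot x)^2]$. Then $M-1\le\sqrt{1+M}$, so $M\le3$. Consequently $\mathbb E_Q(v'\cdot x)^2\le3/\rho^2\le4$.

Since $\sigma\le s$, the measure $g\gamma$ gives mass at least $\alpha/2$ to the slab $|v\cdot x-\rho b|\le2s$. Apply (4) with $t$ equal to $(v\cdot x-\rho b)/(2s)$ clipped to $[-1,1]$. This yields
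$$\frac{\theta}{2s}\cdot\frac\alpha2\le\sqrt3+\sqrt2,\qquad\text{and so}\qquad\theta\le16s/\alpha.$$

*Rounding.* Jensen's inequality for $e^{|x_U|^2/4}$ gives $\mathbb E_Q|x_U|^2\le4L+2n$. Round the coordinates of $u_0$ to $\delta\mathbb Z$, independently and without bias. The result $u$ satisfies, on average,
$$|u-u_0|^2+\mathbb E_Q\big((u-u_0)\cdot x\big)^2\le\delta^2(3n+4L)\le s^2.$$
Fix an outcome that meets this bound. Then $|u-v|\le s+\theta\le1/2$, and the $L_2(Q)$ norm of $(u-v)\cdot x$ is at most $s+2\theta\le33s/\alpha$.

Round $b$ to $b'\in s\mathbb Z$. Then $\chi_{u,b'}$ is a candidate. By Chebyshev's inequality, with $Q$-probability at least $\alpha/2$,
$$|u\cdot x-b'|\le2s+47s\,\alpha^{-3/2}\le\alpha/40.$$
Hence $\mathbb E[\varphi\chi_{u,b'}]\ge e^{-1/2}\alpha/2\ge0.3\alpha$. ∎

### B.2 Comparison with a spread density

For a large absolute constant $c_1$, set
$$R=\varepsilon^{-c_1}\sqrt L,\qquad\mathcal G=r\mathbb Z\cap[-R,R],\qquad\Lambda=5\,|\mathcal G|^m(18L)^{D/2},$$
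$$\lambda=\frac{(\varepsilon/\Lambda)^4}{m},\qquad\eta=\frac{\varepsilon}{3m\Lambda}.$$
Let $k$ be $m$ times the degree bound in (F4) for $(R,r,\eta)$.

Both $\ln\Lambda$ and $\ln(1/\eta)$ are $O(c_1\varepsilon^{-3}\ln(2L))$, and $1/r=O(\varepsilon^{-6})$. Thus $k=O(c_1\varepsilon^{-10}R\ln(2L))$. Since $\ln(2L)\le2\sqrt L$, we can fix $c_1$ so that
$$16k\le R^2,\qquad8m\Lambda^2e^{L-R^2/8}\le\varepsilon^2. \tag{5}$$

A $\lambda$-core $V$ has $\ln(1+\dim V)=O(\varepsilon^{-3}\ln(2L))$. Because $\sqrt L\,\ln^2(2L)=O(L)$,
$$|\mathcal H(V)|\le(d+1)^D(1+\dim V)^k\le(d+1)^D\,e^{L\cdot\mathrm{poly}(1/\varepsilon)}. \tag{6}$$

**Lemma B.2.** *Let $\varphi\le e^L$ be a spread density with $\lambda$-core $V$, and let $\psi:\mathbb R^d\to[0,e^L]$. Suppose that*
$$|\mathbb E[(\psi-\varphi)H]|\le\frac{\varepsilon}{2\Lambda\sqrt{|\mathcal H(V)|}}\qquad\text{for all }H\in\mathcal H(V).$$
*Then $\mathbb E[\psi\mathbf 1_C]\le\mathbb E[\varphi\mathbf 1_C]+15\varepsilon$ for every $m$-polyhedron $C$.*

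*Proof.* The test $H=1$ gives $\mathbb E\psi\le2$ and settles the case $C=\mathbb R^d$. The case $C=\emptyset$ is trivial. Otherwise write $C=\{v_j\cdot x\le b_j\ \forall j\in[m]\}$ with unit vectors $v_j$.

Let $P'=(T_\rho\psi)\gamma$ and $Q'=g\gamma$. Call a measure *admissible* if its mass is at most $2$ and it is bounded by $e^L\gamma$. The measures $P'$, $Q'$ and $\gamma$ are admissible.

*Step 1: smoothing.* Let $C(\tau)=\{v_j\cdot x\le\rho b_j+\tau\ \forall j\}$. By Chebyshev's inequality, all $|\sigma v_j\cdot Z|$ are at most $r$, except with probability $m\alpha^2\le\varepsilon$. On that event:

- $x\in C$ implies $\rho x+\sigma Z\in C(r)$;
- $\rho x+\sigma Z\in C(3r)$ implies $v_j\cdot x\le b_j+4r/\rho\le b_j+s$ for all $j$.

Since $\varphi$ is spread and $m\alpha=\varepsilon$, we obtain
$$\mathbb E[\psi\mathbf 1_C]\le P'(C(r))+2\varepsilon,\qquad Q'(C(3r))\le\mathbb E[\varphi\mathbf 1_C]+2\varepsilon. \tag{7}$$

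*Step 2: slicing along $V$.* Write $v_j=u_j+v_j'$ with $u_j\in V$ and $v'_j\perp V$. Let $W$ be the span of the $v'_j$.

Take $S_c$ from (F4). Let $S_c^*$ equal $0$ on $(-\infty,c-r]$ and $1$ on $[c,\infty)$. In between, let it be $S_c$ clipped to $[0,1]$. Put
$$\kappa_c=S_c-S_{c+r},\qquad\kappa^*_c=S^*_c-S^*_{c+r}.$$
The function $\kappa_c^*$ takes values in $[0,1]$ and vanishes outside $[c-r,c+r]$. By telescoping, $\sum_{c\in\mathcal G}\kappa_c^*\le1$ everywhere, with equality on $[-R/2,R/2]$. On $[-R,R]$ we have $|\kappa_c|\le1$ and $|\kappa_c-\kappa_c^*|\le2\eta$.

For $a\in\mathcal G^m$, define
$$\Phi_a=\prod_j\kappa_{a_j}(u_j\cdot x),\qquad\Phi^*_a=\prod_j\kappa^*_{a_j}(u_j\cdot x),\qquad C_a=\{v_j'\cdot x\le\rho b_j+2r-a_j\ \forall j\}.$$
Wherever $\Phi_a^*>0$, we have $\mathbf 1_{C(r)}\le\mathbf 1_{C_a}\le\mathbf 1_{C(3r)}$. Let $F_a$ be the polynomial of Theorem 3.5 for $C_a$. It depends only on $x_W$. Set
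$$t^\circ=\sum_a\Phi^*_a\mathbf 1_{C_a},\qquad t^*=\sum_a\Phi^*_aF_a,\qquad t=\sum_a\Phi_aF_a.$$
By (5), the event $\max_j|u_j\cdot x|>R/2$ has $P'$-measure at most $2me^{L-R^2/8}\le\varepsilon$. Therefore
$$P'(C(r))\le\int t^*\,dP'+\varepsilon,\qquad\int t^\circ\,dQ'\le Q'(C(3r)). \tag{8}$$

We also need a bound on the size of the $F_a$. Since $\|F_a\|_1\le2$, (F1) gives $\|F_a\|_2\le2\cdot3^D$. For an admissible measure $\mu$, Hölder's inequality and (F1) give
$$\int F_a^2\,d\mu\le2e\,\|F_a\|_{2L}^2\le8e\,(18L)^D.$$
Hence
$$\sum_a\|F_a\|_{L_2(\mu)}\le\Lambda. \tag{9}$$

*Step 3: under $Q'$, the part $x_W$ is nearly Gaussian and independent of $x_V$.* Let $g_1=\mathbb E[g\mid x_V,x_W]$ and $g_0=\mathbb E[g\mid x_V]$. Apply (F3) in the variable $x_W$, and then Cauchy–Schwarz. Since $W\perp V$ and $\dim W\le m$,
$$\mathbb E|g_1-g_0|\le\sqrt{\pi/2}\;\mathbb E|\nabla_Wg|\le\sqrt{\pi/2}\,\sqrt{2m\lambda}\le2\sqrt{m\lambda}.$$

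Let $F$ be $t^*$ or $t^\circ$. It depends only on $(x_V,x_W)$ and lies between $0$ and $\sum_aF_a$. The measures $g_0\gamma$ and $g_1\gamma$ are admissible, so (9) gives
$$|\mathbb E[(g-g_0)F]|\le\big(\mathbb E|g_1-g_0|\big)^{1/2}\big(\mathbb E[(g_1+g_0)F^2]\big)^{1/2}\le2(m\lambda)^{1/4}\Lambda=2\varepsilon.$$
Since $x_V$ and $x_W$ are independent under $\gamma$,
$$\mathbb E[g_0(t^*-t^\circ)]=\sum_a\mathbb E[g_0\Phi_a^*]\,\big(\mathbb EF_a-\gamma(C_a)\big)\le\varepsilon.$$
Together, these bounds give
$$\int t^*\,dQ'\le\int t^\circ\,dQ'+5\varepsilon. \tag{10}$$

*Step 4: passing to the polynomial $t$.* Let $\xi=\max_j|u_j\cdot x|$. If $\xi\le R$, then $|\Phi_a-\Phi_a^*|\le2m\eta$. If $\xi>R$, then both $|\Phi_a|$ and $\Phi_a^*$ are at most $(2\xi/R)^k$. By (F5) and (5),
$$\mathbb E\big[(2\xi/R)^{2k}\mathbf 1\{\xi>R\}\big]\le2me^{-R^2/8}.$$
So, by (9) and (5), every admissible $\mu$ satisfies
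$$\int|t-t^*|\,d\mu\le2\sqrt2\,m\eta\Lambda+2\Lambda\big(2me^{L-R^2/8}\big)^{1/2}\le2\varepsilon.$$

The same tail bound gives $\|\Phi_a\|_2\le2$. By independence of $x_V$ and $x_W$,
$$\|t\|_2\le\sum_a\|\Phi_a\|_2\,\|F_a\|_2\le2\Lambda.$$
The polynomial $t$ lies in the span of $\mathcal H(V)$, and so does $T_\rho t$. The absolute values of the Hermite coefficients of $T_\rho t$ add up to at most $2\Lambda\sqrt{|\mathcal H(V)|}$. The hypothesis of the lemma now gives
$$\int t\,dP'-\int t\,dQ'=\mathbb E[(\psi-\varphi)\,T_\rho t]\le\varepsilon.$$
It follows that
$$\int t^*\,dP'\le\int t^*\,dQ'+5\varepsilon. \tag{11}$$

Combining (7), (8), (10) and (11) proves the lemma, with total error $(4+1+5+5)\varepsilon$. ∎

### B.3 Proof of Theorem 4.1

All estimates use fresh randomness. Taking medians of repeated estimates makes the failure probability as small as we need, at logarithmic cost. We assume below that every estimate is accurate.

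*The inner loop.* Let $z=\mathbb E[\varphi\omega\chi]/\mathbb E\chi$. This is the normalizing constant in step 3, and it is always at most $1$. On entry to the loop, $z\ge\beta$.

An accepted bump $\chi'$ multiplies the numerator of $z$ by $\mathbb E[\tilde\varphi\chi']\ge\alpha/10$. It multiplies the denominator by $\mathbb E\chi'\le\alpha/20$. So $z$ at least doubles. Hence $\tilde\varphi\le1/z\le e^L$ throughout, and at most $\log_2(1/\beta)$ bumps are accepted.

When the loop ends, no candidate has $\mathbb E[\tilde\varphi\chi']\ge0.3\alpha$. By Lemma B.1, $\tilde\varphi$ is spread.

*The outer loop.* Let $\omega_i$ be the function $\omega\chi$ at the $i$-th execution of step 5, and put $\mu_i=\mathbb E[\varphi\omega_i]$. By the analysis of the inner loop,
$$\mu_i\ge\mu_{\min}:=\beta\,(\alpha/10)^{\log_2(1/\beta)}.$$
The functions $\omega_i$ and the current $\omega$ are nonnegative and add up to $1$. Thus $\sum_i\mu_i\le\mathbb E\varphi\le1$, and there are at most $1/\mu_{\min}$ passes.

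The bounds on time now follow from Proposition 3.6, Lemma B.1 and (6). Every test is an explicit expression in bumps and one Hermite polynomial, so evaluating it does not call $\varphi$. For the tests added in step 5,
$$\mathbb E\big[\big(\omega\chi\cdot(H\circ A^{-1})\big)^2\big]\le\mathbb E\big[\chi\,(H\circ A^{-1})^2\big]=\mathbb E\chi\cdot\mathbb EH^2\le1.$$
The last test $\omega$ takes values in $[0,1]$.

*Correctness.* Consider the $i$-th execution of step 5, and put $\tilde\psi=((\psi\omega)\circ A)/z\le e^L$. A change of variables gives
$$\mathbb E\big[(\psi-\varphi)\,\omega_i\,(H\circ A^{-1})\big]=\mu_i\,\mathbb E[(\tilde\psi-\tilde\varphi)H].$$
By (6), we may choose $N$ so that
$$N\ge\frac1\beta\qquad\text{and}\qquad N\ge\frac{2\Lambda\sqrt{|\mathcal H(V)|}}{\varepsilon\,\mu_{\min}}.$$
Lemma B.2 then applies to $\tilde\varphi$, $\tilde\psi$ and the polyhedron $A^{-1}C$. It gives
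$$\mathbb E[\psi\omega_i\mathbf 1_C]\le\mathbb E[\varphi\omega_i\mathbf 1_C]+15\varepsilon\mu_i.$$
The final $\omega$ is itself a test, so $\mathbb E[\psi\omega]\le\mathbb E[\varphi\omega]+1/N\le4\beta$. Adding these inequalities proves the theorem. ∎

### B.4 Proof of Theorem 3.2

*Complexity.* Every test in Algorithm 2 has $\mathbb E|\mathbf t|^2\le1$. The variables averaged in step 3 therefore have variance at most $2$, and $\mathrm{poly}(N)$ samples suffice for each estimate. As before, we amplify all estimates so that they are simultaneously accurate with probability at least $9/10$.

A test used in step 5 has $\mathbb E\langle p-q,\mathbf t\rangle\ge1/(2N)$. Projection onto $\Delta_K$ does not increase the distance to $p(x)\in\Delta_K$. So the update decreases $\mathbb E|p-q|^2$ by at least
$$\frac1N\cdot\frac1{2N}-\frac1{4N^2}=\frac1{4N^2}.$$
Initially $\mathbb E|p-q|^2\le1$, so there are at most $4N^2$ updates.

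To evaluate $q$ at a point, replay the updates in order. Each one needs only the previous value $q(x)$, at most one stored scalar test, and one projection. Each round calls Algorithm 1 exactly $K^{m+1}$ times. Since $\beta=\varepsilon/K^{m+1}$, the total cost is
$$\mathrm{poly}(N,K^{m+1})=d^{O(D)}K^{\mathrm{poly}(1/\varepsilon)},\qquad D=O\big(\varepsilon^{-2}\log^3(1/\varepsilon)\big).$$

*Correctness.* At termination, $|\mathbb E\langle p-q,\mathbf t\rangle|\le1/N$ for every test. Fix any classifier $f$ of the form (1). For each pair $(y,\mathbf j)$, apply Theorem 4.1 with $\psi=p_yq_{\mathbf j}$, $\varphi=q_yq_{\mathbf j}$ and $C=C_{y,\mathbf j}$. Sum over the $K^{m+1}$ pairs, and use $\sum_{y,\mathbf j}q_yq_{\mathbf j}=1$ together with Proposition 3.4. This gives
$$1-\mathrm{err}(f)\le\mathbb E\max_yq_y+\frac1{m+1}+15\varepsilon+4\beta K^{m+1}\le\mathbb E\max_yq_y+20\varepsilon.$$
The test $e_{h(x)}$ gives $\mathbb E\max_yq_y\le1-\mathrm{err}(h)+1/N$. Hence $\mathrm{err}(h)\le\mathrm{err}(f)+21\varepsilon$ for every $f$. Running the algorithm with $\varepsilon/21$ in place of $\varepsilon$ completes the proof. ∎
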